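# Admissibility of auxiliary particle filters with application to state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auxiliary particle filter is specified by adjustment multiplier weights and a proposal kernel. We call such a choice inadmissible if another one, built from the same observations, does at least as well for every test function at every later time, and better for some. We characterise the admissible weights, kernels and pairs, and find in each case the best possible uniform improvement. The weights minimising the chi-square distance are always admissible, and no other differentiable divergence has this property. In particular, the predictive likelihood, which minimises the Kullback-Leibler divergence, can be uniformly improved. With Gaussian state noise and the prior kernel as proposal, this happens whenever the likelihood is not an entire function. In the linear Gaussian model it happens exactly when the observation noise is, in some direction, smaller than the state noise. A kernel is admissible if and only if it is a Doob transform of the model kernel and an associated Markov chain is recurrent, which produces a Stein phenomenon in dimension three. Finally, we give a blockwise correction of the weights that never increases the variance of the unnormalised estimates, whatever the number of particles and the horizon.

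## 1. Introduction

The accuracy of an *auxiliary particle filter* (APF; Pitt and Shephard, 1999) depends on two choices made at each step: the *adjustment multiplier weights*, which govern selection, and the *proposal kernel*, which moves the selected particles. The variance is an awkward guide to these choices, since it depends on the test function and couples the time steps. Cornebise, Moulines and Olsson (2008) therefore proposed two *function-free* risk criteria, the *Kullback-Leibler divergence* (KLD) and the *chi-square distance* (CSD) between the target and instrumental distributions. For a given kernel, they showed that the KLD is minimised by the predictive likelihood, an $L^1$ norm of the importance weight, and the CSD by the corresponding $L^2$ norm.

Once the problem is phrased in terms of risk, there is a question that precedes the choice of a criterion. *Which filters can be improved for all test functions, all horizons and all future observations at once, and by how much?* This is the question of admissibility. To our knowledge it has not been raised for particle filters. Two lines of work come close to it.

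A first line optimises the filter for a specified target. Douc, Moulines and Olsson (2007) found the best weights for one test function. Whiteley and Lee (2014) and Guarniero, Johansen and Lee (2017) use future observations to improve the likelihood estimate, and Beh and Morio (2026) treat general criteria for several expectations in ordinary importance sampling. It is known that the predictive likelihood need not be the best weight, and that even the fully adapted filter can lose to the bootstrap filter (Johansen and Doucet, 2008). Such comparisons do not decide admissibility. As we shall see, neither of these last two filters is ever dominated by another APF.

A second line obtains comparisons valid for all test functions by changing the algorithm. One may change the resampling scheme (Gerber, Chopin and Whiteley, 2019), or sum the weights over all ancestors at quadratic cost (Klaas, de Freitas and Doucet, 2005; Crucinio and Johansen, 2023). The closest work is that of Bon and Lee (2025), whose *knots* move part of a Markov kernel into the next time step. They give a sufficient condition for the asymptotic variances of two Feynman-Kac models to be ordered.

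Here we keep the model and the APF recursion fixed, and obtain necessary and sufficient conditions with the best constants. After an informal account (Section 2) and the definitions (Section 3), we identify the admissible weights (Theorem 4.1), kernels (Theorem 4.2) and pairs (Proposition 4.3). We also show that admissibility singles out the CSD among all differentiable divergences (Proposition 4.2). Section 5 gives an improvement that is valid for every finite number of particles. Section 6 shows that several standard filters are inadmissible, among them the one that the adaptive schemes of Cornebise et al. (2008) aim at in their experiment.

Several tools are classical. That admissible procedures are limits of Bayes procedures is the pattern of Wald (1950). The existence part of Theorem 4.1 is a change of density in the manner of Maurey (1974); Hinrichs (2010) used such arguments for worst-case bounds in importance sampling. The series in the proof of Theorem 4.2 comes from the converse of Schur's test (Gagliardo, 1965). The link between admissibility and recurrence in estimation theory is due to Brown (1971) and Eaton (1992). The second-moment recursion used in Section 5 is of the kind studied by Cérou, Del Moral and Guyader (2011).

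## 2. Informal presentation of the results

### 2.1. The risk function of a filter step

One step of the APF turns a sample targeting $\nu$ into a sample targeting $\mu(z)\propto\int\nu(dx)\,l(x,z)$. An ancestor $x$ is selected in proportion to its weight times $\Psi(x)$. It is then moved to $z$ with density $r(x,z)$ and given the weight $l/(\Psi r)$. Whatever is estimated later, this step enters the asymptotic variance only through a term $\int\rho(z)h^2(z)\,dz$, where

$$
\rho(z)\propto\nu(\Psi)\int\frac{l^2(x,z)}{\Psi(x)\,r(x,z)}\,\nu(dx).
$$

The function $h$ carries the test function, the horizon and the future observations, while $\rho$ depends on none of these. We regard $\rho$ as a risk function, with $z$ in the role of the parameter. Its integral is one plus the CSD.

With a single ancestor, $\rho=\mu^2/r$. No probability density lies above another, so every proposal is admissible. With many ancestors, the same point $z$ can be reached from several of them, and it may be possible to reallocate the effort so that $\rho$ decreases everywhere.

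### 2.2. Adjustment weights

Suppose that the proposal is the prior kernel $Q$. We show that $\Psi$ is admissible exactly when $\Psi^2$ is a limit of functions $Qu$ with $u\ge0$. For Gaussian state noise of variance $\sigma_w^2$, an admissible weight is thus the square root of a Gaussian mixture. It cannot be narrower than a Gaussian curve of variance $2\sigma_w^2$. With Gaussian observation noise, the predictive likelihood has variance $\sigma_w^2+\sigma_v^2$, so it is too narrow when $\sigma_v<\sigma_w$.

For Gaussian state noise and a general likelihood $g$, the status of the two classical weights is as follows.

| | Uniform weights | Predictive likelihood |
|---|---|---|
| Prior kernel | always admissible | inadmissible unless $g$ is entire |
| Optimal kernel | admissible if and only if $\log g$ is quadratic | always admissible |

### 2.3. Proposal kernels

Every kernel is matched or beaten by one of the form $r(x,z)\propto l(x,z)v(z)$. Replacing $v$ by $vs$ multiplies the risk by $\Pi s/s$, where $\Pi$ is a Markov kernel that steps back to an ancestor and then forward again. An improvement is therefore a positive superharmonic function for $\Pi$ that is not harmonic, and one exists exactly when $\Pi$ is transient.

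## 3. Notation and definitions

Let $\nu$ be a probability measure on a standard Borel space $\Xi$, and let $L$ be a finite kernel from $\Xi$ to a standard Borel space $\tilde\Xi$. We write $Lf(x)=\int L(x,dz)f(z)$ and assume the following throughout.

**(A1)** *$L(x,dz)=l(x,z)\,dz$, where $dz$ is an atomless $\sigma$-finite measure and $0<l<\infty$. Moreover, $Z\triangleq\nu(L1)<\infty$.*

Let $\mu$ be the density of $\nu L/Z$, and write $\langle a,b\rangle\triangleq\int a(z)b(z)\,dz$. A *design* $(\Psi,R)$ consists of a positive function $\Psi\in L^1(\nu)$ and a Markov kernel $R$ with positive density $r$. Its *risk* is

$$
\rho_{\Psi,R}(z)\triangleq\frac{\nu(\Psi)}{Z^2}\int\frac{\kappa(x,z)}{\Psi(x)}\,\nu(dx),
\qquad \kappa\triangleq\frac{l^2}{r},
\tag{3.1}
$$

and we set $K(x,dz)\triangleq\kappa(x,z)\,dz$. The limiting target and instrumental distributions of Cornebise et al. (2008) are

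$$
\mu^*(dx,dz)\propto\nu(dx)L(x,dz),\qquad \pi^*_\Psi(dx,dz)\propto\nu(dx)\Psi(x)R(x,dz).
$$

Thus $\langle\rho_{\Psi,R},1\rangle=1+d_{\chi^2}(\mu^*\|\pi^*_\Psi)$. Their optimal weights are $\Psi_{\rm KL}=L1$ and $\Psi_{\chi^2}=\sqrt{K1}$.

**Definition 3.1.** A design with risk $\rho'$ *dominates* one with risk $\rho$ if $\rho'\le\rho$ a.e., with strict inequality on a non-null set. A design $(\Psi,R)$ is *admissible* if no design dominates it. The weight $\Psi$ is *admissible for* $R$ if no design $(\Psi',R)$ dominates $(\Psi,R)$. The kernel $R$ is *admissible for* $\Psi$ if no design $(\Psi,R')$ does.

Consider now kernels $L_0,L_1,\dots$, each satisfying (A1), and set

$$
\gamma_0=\nu_0,\qquad \gamma_{k+1}=\gamma_kL_k,\qquad \nu_k=\gamma_k/\gamma_k(1).
$$

The filter starts from the empirical measure $\gamma_0^N$ of $N$ independent draws from $\nu_0$. Given $\gamma_k^N=\sum_i\omega_i\delta_{\xi_i}$ and positive numbers $\psi_i$, it draws independently, for $j=1,\dots,N$, an index $I_j$ with probabilities proportional to $\omega_i\psi_i$ and a position $\tilde\xi_j\sim R_k(\xi_{I_j},\cdot)$. It then sets

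$$
\gamma^N_{k+1}\triangleq\frac{\sum_i\omega_i\psi_i}{N}\sum_{j=1}^N\frac{l_k(\xi_{I_j},\tilde\xi_j)}{\psi_{I_j}\,r_k(\xi_{I_j},\tilde\xi_j)}\,\delta_{\tilde\xi_j}.
\tag{3.2}
$$

The APF with designs $(\Psi_k,R_k)$ uses $\psi_i=\Psi_k(\xi_i)$. Let $\rho_k$ be the risk of step $k$, computed with $\nu=\nu_k$. For bounded $f$, put $h_k\triangleq\gamma_k(1)L_k\cdots L_{n-1}f/\gamma_n(1)$ and

$$
V_n(f)\triangleq\nu_0(h_0^2)+\sum_{k=0}^{n-1}\langle\rho_k,h_{k+1}^2\rangle-(n+1)\nu_n(f)^2 .
\tag{3.3}
$$

This is the limit of $N\operatorname{Var}[\gamma_n^N(f)]/\gamma_n(1)^2$, as we verify in Appendix A.6 under the boundedness assumption (A3) below. For $f=1$ it concerns the likelihood estimate. For $\nu_n(f)=0$ it is the asymptotic variance of the self-normalised estimate (Douc et al., 2007, Theorem 3.2).

## 4. Theoretical results

We first check that Definition 3.1 expresses the intended comparison.

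**Proposition 4.1.** *Let each $L_k1$ be bounded, and consider two filters whose risks $\rho_k$ and $\rho'_k$ are integrable. The following are equivalent.*

1. *$\rho_k'\le\rho_k$ a.e. for every $k$.*
2. *$V_n'(f)\le V_n(f)$ for every $n$ and every bounded $f$.*
3. *$V_n'(f)\le V_n(f)$ for every $n$ and every bounded $f$ with $\nu_n(f)=0$.*

Since $\rho_k$ involves only $\nu_k$, $L_k$ and the design at time $k$, uniform improvements can be sought one step at a time, without future observations. We therefore fix one step and a design $(\Psi,R)$ with risk $\rho$, under the following assumption.

**(A2)** *$\rho<\infty$ a.e.*

Define

$$
c_\Psi\triangleq\sup\left\{\frac{\nu(\sqrt{Ku})^2}{\nu(\Psi)\,\nu(Ku/\Psi)}:\ u\ge0,\ 0<\langle\rho,u\rangle<\infty\right\}\in(0,1].
\tag{4.1}
$$

For $u=h^2$, the ratio is the factor by which $\langle\rho,h^2\rangle$ can be reduced using weights tailored to $h$ (Douc et al., 2007, Theorem 4.1). The next result shows that one weight achieves the factor $c_\Psi$ for all $h$.

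**Theorem 4.1.** *Assume (A1, A2).*

1. *There is a weight $\Psi^\sharp$, unique up to scaling and $\nu$-null sets, such that $\rho_{\Psi^\sharp,R}\le c_\Psi\,\rho$ a.e. It is admissible for $R$. No weight satisfies this inequality with a smaller constant.*
2. *$\Psi$ is admissible for $R$ if and only if $c_\Psi=1$. This holds if and only if $Ku_n/\Psi\to\Psi$ in $L^1(\nu)$ for some functions $u_n\ge0$.*

An inadmissible weight can thus always be improved by a constant factor. Taking $u_n=1$ shows that $\Psi_{\chi^2}$ is admissible whenever it is $\nu$-integrable. This property characterises the CSD. For a differentiable convex function $\phi$ on $(0,\infty)$, let $d_\phi(\Psi)\triangleq\pi^*_\Psi[\phi(d\mu^*/d\pi_\Psi^*)]$.

**Proposition 4.2.** *Suppose that $d_\phi$ attains its minimum at an admissible weight whenever $\Xi$ has two points and $l/r$ is bounded away from zero and infinity. Then $\phi$ is a polynomial of degree at most two, so $d_\phi$ is an affine function of the CSD.*

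We turn to the kernel. For a positive function $v$ with $Lv<\infty$ $\nu$-a.e., define the *Doob transform*

$$
R^v(x,dz)\triangleq\frac{l(x,z)v(z)\,dz}{Lv(x)}.
$$

Set

$$
\lambda(dx)\triangleq\frac{\nu(\Psi)}{Z^2}\frac{\nu(dx)}{\Psi(x)},\qquad
a(z,z')\triangleq\int\lambda(dx)\,l(x,z)\,l(x,z'),\qquad
Av(z)\triangleq\int a(z,z')v(z')\,dz'.
$$

Then $\rho_{\Psi,R^v}=Av/v$. When this is finite a.e.,

$$
\Pi_v(z,dz')\triangleq\frac{a(z,z')v(z')\,dz'}{Av(z)}
$$

is a reversible Markov kernel. We call it *recurrent* if, from almost every starting point, the expected number of visits to each non-null set is infinite. Finally, let $c_R$ be the squared norm of $L$ as an operator from $L^2(\rho\,dz)$ to $L^2(\lambda)$.

**Theorem 4.2.** *Assume (A1, A2). Then $0<c_R\le1$, and the following holds.*

1. *Some Doob transform satisfies $\rho_{\Psi,R^v}\le c_R\,\rho$ a.e. No kernel satisfies this inequality with a smaller constant.*
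2. *$R$ is admissible for $\Psi$ if and only if $R=R^v$ $\nu$-a.e. for some $v$ such that $\Pi_v$ is recurrent.*

When both components may be changed, the answer is explicit.

**Proposition 4.3.** *Assume (A1, A2), and let $v=\mu/\rho$ and $c_{\Psi,R}\triangleq\int\mu^2/\rho\,dz$. Then $c_{\Psi,R}\le1$, the design $(Lv,R^v)$ has risk exactly $c_{\Psi,R}\,\rho$, and no design achieves a smaller constant. Moreover, $(\Psi,R)$ is admissible if and only if its second-stage weight $l/(\Psi r)$ is a.e. a function of $z$ alone.*

The admissible pairs are therefore the twisted designs $(Lv,R^v)$, which have the form used by Guarniero et al. (2017). In a state space model with likelihood $g$, they include the bootstrap filter ($v=1/g$) and the fully adapted filter ($v=1$). Neither of these two ever dominates the other.

## 5. Uniform improvement with finitely many particles

The weight $\Psi^\sharp$ depends on the unknown distribution $\nu$. We now apply Theorem 4.1 to small blocks of the particle sample instead. We assume the following.

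**(A3)** *For each $k$, the functions $\Psi_k$ and $K_k1/\Psi_k$ are bounded.*

In a state space model with bounded likelihoods, this holds for all four filters in the table of Section 2.2.

**Algorithm 5.1 (Blockwise improved APF).**

*Require:* the current sample $\hat\gamma_k^N=\sum_i\omega_i\delta_{\xi_i}$, and a block size $B$ dividing $N$.

1. Split $\{1,\dots,N\}$ into consecutive blocks of size $B$.
2. In each block $b$, choose positive numbers $\{\psi_i\}_{i\in b}$ minimising $\sum_{i\in b}\omega_i\psi_i$ subject to
$$
\sum_{i\in b}\frac{\omega_i\,\kappa_k(\xi_i,z)}{\psi_i}\le\sum_{i\in b}\frac{\omega_i\,\kappa_k(\xi_i,z)}{\Psi_k(\xi_i)}\quad\text{for a.e. }z.
\tag{5.1}
$$
3. Form $\hat\gamma_{k+1}^N$ as in (3.2).

By Theorem 4.1, applied to the normalised restriction of the sample to $b$, this convex programme has a unique solution. Its value is $c_b\sum_{i\in b}\omega_i\Psi_k(\xi_i)$, where $c_b\le1$ is the constant (4.1) of the block.

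The second part of the next theorem concerns steps with Gaussian state noise. Let $\varphi$ be the standard normal density on $\mathbb R^d$. Other nondegenerate covariances reduce to this case by a linear change of variables.

**(A4)** *$l(x,z)=\varphi(z-m(x))\,g(z)$, where $g$ is positive and bounded and the law of $m$ under $\nu$ has full support in $\mathbb R^d$. The proposal is the prior kernel $R^{1/g}$ or the optimal kernel $R^1$. Finally, $\Psi=\bar\Psi\circ m$ with $\bar\Psi$ continuous and positive.*

**Theorem 5.1.** *Assume (A1, A3), and let $\gamma_n^N$ be produced by the APF with designs $(\Psi_k,R_k)$.*

1. *For all $N$, $B$, $n$ and bounded $f$, the estimate $\hat\gamma_n^N(f)$ is unbiased for $\gamma_n(f)$, and*
$$
\operatorname{Var}\hat\gamma_n^N(f)\le\operatorname{Var}\gamma_n^N(f).
$$
2. *Suppose that every step satisfies (A4), and let $c_k$ be the constant (4.1) at step $k$. If $B\to\infty$ as $N\to\infty$, however slowly, then*
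$$
\limsup_{N\to\infty}\frac{N\operatorname{Var}\hat\gamma_n^N(f)}{\gamma_n(1)^2}\le V_n(f)-\sum_{k=0}^{n-1}(1-c_k)\langle\rho_k,h_{k+1}^2\rangle .
$$

The correction thus never increases the variance, and it asymptotically achieves the best uniform factor at every step. The error of the self-normalised estimate is $\hat\gamma_n^N(f-\nu_n(f))/\hat\gamma_n^N(1)$, so the theorem covers its numerator and its denominator.

**Remark 5.1.** For fixed $B$, the number of programmes is linear in $N$ and their size does not depend on $N$. We do not analyse the cost of solving them. Part 1 remains true for any measurable choice of feasible points whose objective does not exceed that of $\Psi_k$.

For $B=3$, $d=1$ and the prior kernel in (A4), the constraint is explicit. Order the means as $m_1<m_2<m_3$, write $m_2=\alpha m_1+(1-\alpha)m_3$, and put $t_i=\omega_i\{1/\Psi_k(\xi_i)-1/\psi_i\}$. By the inequality of arithmetic and geometric means, (5.1) holds if and only if $t_1,t_3\ge0$ and

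$$
-t_2\le e^{-\alpha(1-\alpha)(m_3-m_1)^2/2}\Big(\frac{t_1}{\alpha}\Big)^{\alpha}\Big(\frac{t_3}{1-\alpha}\Big)^{1-\alpha}.
$$

## 6. Application to state space models

### 6.1. Gaussian state noise

Under (A4), let $F\triangleq\varphi*g$, so that $\Psi_{\rm KL}=F\circ m$. Put $G\triangleq1$ for the prior kernel and $G\triangleq F$ for the optimal kernel. Let $\mathcal G$ be the set of everywhere finite functions $\varphi*\eta$, where $\eta$ is a nonnegative measure on $\mathbb R^d$.

**Theorem 6.1.** *Assume (A2, A4). Then $\Psi$ is admissible for $R$ if and only if $\bar\Psi^2/G\in\mathcal G$. In particular:*

1. *If $\Psi_{\rm KL}$ is admissible for the prior kernel, then $g$ agrees a.e. with an entire function satisfying*
$$
|g(x+iy)|\le2^{d/2}e^{|y|^2/2}F(x),\qquad x,y\in\mathbb R^d .
\tag{6.1}
$$
*In the other direction, $\Psi_{\rm KL}$ is admissible for the prior kernel if $g\in\mathcal G$.*
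2. *Uniform weights are admissible for the optimal kernel if and only if $\log g$ is a.e. a polynomial of degree at most two.*

The criterion does not involve $\nu$. The Student, Laplace and logistic likelihoods are not entire. The Poisson likelihood $\exp(j\sigma z-e^{\sigma z})$ and the stochastic volatility likelihood $\exp(-\sigma z/2-\beta e^{-\sigma z})$, $\beta>0$, are unbounded on the line $\operatorname{Im}z=\pi/\sigma$, which contradicts (6.1). In all these models, and at every noise level, the predictive likelihood is inadmissible for the prior kernel and uniform weights are inadmissible for the optimal kernel.

### 6.2. The linear Gaussian model

Take the prior kernel in (A4). Let $m$ be Gaussian under $\nu$, with covariance $S\succ0$, and let

$$
\bar\Psi(x)=\exp(-x^\top Jx/2+b^\top x),\qquad J\succeq0 .
$$

Under $\nu$ reweighted by $\Psi$, the vector $m$ has covariance $\Gamma=(S^{-1}+J)^{-1}$ and some mean $\bar m$. Let $\delta_j$ be the eigenvalues of $\Gamma^{1/2}(J-I/2)\Gamma^{1/2}$. Let $\zeta_j$ be the coordinates of $\Gamma^{-1/2}(m-\bar m)$ in an orthonormal eigenbasis.

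**Proposition 6.1.** *Assumption (A2) holds if and only if every $\delta_j<1/2$. In that case, with $\delta_j^+=\max(\delta_j,0)$,*

$$
c_\Psi=\prod_{j=1}^d\frac{\sqrt{1-2\delta_j^+}}{1-\delta_j^+},
\qquad
\Psi^\sharp=\Psi\exp\Big(\frac12\sum_{j=1}^d\delta_j^+\zeta_j^2\Big).
$$

Thus $\Psi$ is admissible exactly when $J\preceq I/2$. Let the state noise have covariance $\Sigma_w$, and let $CX$ be observed in Gaussian noise of covariance $\Sigma_v$. The condition then reads

- $C\Sigma_wC^\top\preceq\Sigma_v$ for the predictive likelihood;
- $2\,C\Sigma_wC^\top\preceq\Sigma_v$ for the weight $g\circ m$ of Pitt and Shephard (1999).

The gain may be small or large. For a scalar random walk with $\sigma_w^2=1$ and $\sigma_v^2=0.1$, filtered in steady state, $c_\Psi\approx0.55$ for the Pitt-Shephard weight and $c_\Psi\approx0.999$ for the predictive likelihood. If the walk is observed only at every $p$th step, the factor for the predictive likelihood at an observation time tends to $2\sqrt p/(p+1)$ as $\sigma_v\to0$. For $d$ independent coordinates, these factors are raised to the power $d$.

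### 6.3. A Stein phenomenon

**Proposition 6.2.** *Let $l(x,z)=\varphi(z-x)g(z)$ on $\mathbb R^d$. Suppose that $\nu(dx)/\Psi(x)$ has a Lebesgue density bounded away from zero and infinity. Then the prior kernel is admissible for $\Psi$ if and only if $d\le2$.*

The hypothesis holds, for instance, when $\nu$ and the additive observation noise are Student distributions with the same degrees of freedom, and $\Psi$ is $g$ or $\Psi_{\rm KL}$.

When the density is constant and $d\ge3$, the prior kernel is dominated by

$$
r(x,z)\propto\varphi(z-x)(1+|z|^2)^{1-d/2},
$$

because the last factor is strictly superharmonic. As in Stein (1956), the improvement shrinks towards an arbitrary origin.

### 6.4. The ARCH model

Cornebise et al. (2008, Section 6) consider states $X_{k+1}\sim\mathcal N(0,s)$, with $s=\beta_0+\beta_1X_k^2$, observed in Gaussian noise of variance $\sigma_v^2$. They use uniform weights and adapt a factor $\theta$ multiplying the standard deviation of the optimal kernel.

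For $\theta\ne1$, the ratio $r/l$ does not factorise into functions of $x$ and $z$. By Theorem 4.2, the kernel is then inadmissible whenever (A2) holds.

Consider next the weights. For $u\ge0$, the function $\sqrt s\,Qu$ is nondecreasing in $s$. By Theorem 4.1, a continuous weight can therefore be admissible for $R^v$ only if $\sqrt s\,\Psi^2/Lv$ is nondecreasing in $s\ge\beta_0$. Let $y$ be the new observation.

- For the prior kernel and $\Psi_{\rm KL}$, this function is proportional to $\sqrt s\,(s+\sigma_v^2)^{-1}e^{-y^2/(s+\sigma_v^2)}$, which tends to zero. The predictive likelihood is thus always inadmissible.
- For $\theta=1$ and uniform weights, it is proportional to $\sqrt{s(s+\sigma_v^2)}\,e^{y^2/\{2(s+\sigma_v^2)\}}$. Its derivative at $s=\sigma_v^2$ is negative when $y^2>6\sigma_v^2$.

In their experiment $\beta_0=1$, $\sigma_v^2=10$, and the outlying observations equal $60$. The design that their adaptation aims at is therefore inadmissible at each of these observations.

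**Remark 6.1.** Our results concern multinomial selection and functions of the current state. We make no claim about other resampling schemes or about functionals of the whole trajectory. Nor do we claim that the dominating kernels are easy to simulate.

## Appendix A. Proofs

### A.1. Proof of Proposition 4.1

The implications $1\Rightarrow2\Rightarrow3$ follow from (3.3). Assume 3, and fix $n\ge1$ and a non-null set $E$. Since $\nu_n$ is atomless, repeated halving of $E$ gives functions $f_j$ that are orthogonal in $L^2(\nu_n)$, with $f_j^2=\mathbb 1_E$ and $\nu_n(f_j)=0$.

By Bessel's inequality and uniform boundedness, $\nu_n(f_ju)\to0$ for every $u\in L^1(\nu_n)$. As $L_{n-1}(x,\cdot)\ll\nu_n$, it follows that $L_{n-1}f_j\to0$ pointwise and boundedly. The same is then true of $h_0,\dots,h_{n-1}$. Dominated convergence gives $V_n(f_j)\to\int_E\rho_{n-1}$, and likewise for the other filter. Hence $\int_E\rho'_{n-1}\le\int_E\rho_{n-1}$ for every $E$. ∎

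### A.2. Proof of Theorem 4.1

Write $c=c_\Psi$ and $P(dx)=\nu(dx)\Psi(x)/\nu(\Psi)$. Let $\mathcal U$ be the convex set of functions $w=Ku/\Psi^2$ with $u\ge0$ and $P(w)\le1$. By (A2), it contains a strictly positive function. By (4.1),

$$
\sqrt c=\sup_{w\in\mathcal U}P(\sqrt w).
$$

For a weight $\Psi'=s'\Psi$, the inequality $\rho_{\Psi',R}\le c'\rho$ a.e. is equivalent, by (A2), to

$$
P(s')\,P(w/s')\le c'\,P(w)\quad\text{for all }w\in\mathcal U .
\tag{A.1}
$$

*Existence.* Let $w_n$ be a maximising sequence. Put $\bar w=(w_n+w_j)/2\in\mathcal U$ and

$$
\Delta=\sqrt{\bar w}-\tfrac12(\sqrt{w_n}+\sqrt{w_j})\ge0 .
$$

Then $P(\Delta)\to0$ as $n,j\to\infty$, and $(\sqrt{w_n}-\sqrt{w_j})^2\le8\Delta\sqrt{\bar w}$. The Cauchy-Schwarz inequality gives $P|\sqrt{w_n}-\sqrt{w_j}|\le\sqrt{8P(\Delta)}$. Hence $\sqrt{w_n}$ converges in $L^1(P)$ to some $s$ with $P(s)=\sqrt c$.

For $w\in\mathcal U$ and $0<t<1$, convexity of $\mathcal U$ and passage to the limit give

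$$
P\Big(\sqrt{(1-t)s^2+tw}-s\Big)\le0 .
$$

Divide by $t$ and let $t\downarrow0$. By concavity, the integrands are bounded below by $\sqrt w-s$ and increase to $(w/s-s)/2$, the limit being $+\infty$ where $s=0<w$. Taking $w>0$ shows that $s>0$ a.s. Monotone convergence then gives $P(w/s)\le P(s)$ for all $w\in\mathcal U$. By homogeneity, this is (A.1) with $s'=s$ and $c'=c$. We set $\Psi^\sharp=s\Psi$.

*Optimality and uniqueness.* Suppose that (A.1) holds for some $s'$ and $c'$. Applying it to $w_n$, and using Fatou's lemma along an a.s. convergent subsequence, we obtain

$$
c=P(s)^2\le P(s')\,P(s^2/s')\le c'.
$$

If $c'=c$, the first inequality is an equality, so $s'$ is proportional to $s$. A weight dominating $\Psi^\sharp$ would satisfy (A.1) with $c'=c$, so none exists. This proves part 1.

If $c<1$, then $\Psi^\sharp$ dominates $\Psi$. If $c=1$, uniqueness gives $s=1$, so $\Psi$ is admissible. In that case $w_n\to1$ in probability with $P(w_n)\le1$, hence also in $L^1(P)$. This is the convergence stated in part 2. Conversely, that convergence makes the ratio in (4.1) tend to one. ∎

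### A.3. Proof of Proposition 4.2

Set $\chi(t)=t\phi'(t)-\phi(t)$ and fix $0<t_1<1<t_2$. Let $T$ take the values $t_1,t_2$ with probabilities $p_1,p_2$ such that $\mathbb ET<1<\mathbb ET^2$. As these probabilities vary, $\mathbb ET^2$ covers an interval $(1,1+\varepsilon)$. Put $\beta=(\mathbb ET^2)^{-1/2}$.

Let $\tilde\Xi=[0,1]$, and let the function $W$ equal $\beta t_i$ on an interval of length $p_i\beta^2t_i^2$, for $i=1,2$. On $\Xi=\{1,2\}$ define

$$
l(1,\cdot)=W^{-1},\qquad r(1,\cdot)=W^{-2},\qquad l(2,\cdot)=r(2,\cdot)=1 .
$$

Under $R(1,\cdot)$, the ratio $l/r$ has the law of $\beta T$. Since $\beta\,\mathbb ET<\beta<1$, we may choose $\nu$ charging both points so that $Z=\beta$.

Here $\kappa=1$, so the risk is the constant $\nu(\Psi)\nu(1/\Psi)/Z^2$. Only constant weights are admissible, and by hypothesis they minimise $d_\phi$. In terms of the selection probabilities $q_x=\nu_x\Psi(x)/\nu(\Psi)$,

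$$
d_\phi=q_1\,\mathbb E\,\phi(\nu_1T/q_1)+q_2\,\phi\big(\nu_2/(\beta q_2)\big),
$$

where $\nu_x$ here denotes the mass of the point $x$. Stationarity at $q=\nu$ gives

$$
\mathbb E\,\chi(T)=\chi\big(\sqrt{\mathbb ET^2}\big).
$$

Thus $x\mapsto\chi(\sqrt x)$ agrees on $(1,1+\varepsilon)$ with its chord through $t_1^2$ and $t_2^2$. Any two such chords agree on an interval and therefore coincide. It follows that $\chi(t)=a_0+a_2t^2$ for all $t$. Integrating $(\phi/t)'=\chi/t^2$ completes the proof. ∎

### A.4. Proofs of Theorem 4.2 and Proposition 4.3

*Proof of Theorem 4.2.* For any kernel $R'$, the Cauchy-Schwarz inequality gives

$$
\lambda[(Lh)^2]\le\langle\rho_{\Psi,R'},h^2\rangle .
$$

This proves that $c_R\le1$ and that no smaller constant is possible in part 1. Clearly $c_R>0$.

On $L^2(\rho\,dz)$, the operator $Th=Ah/\rho$ equals $L^*L$ and has norm $c_R$. Take a strictly positive $e$ in this space and numbers $c_n\downarrow c_R$ with $c_n>c_R$. The functions $v_n=\sum_{j\ge0}(T/c_n)^je$ are positive and finite a.e., and they satisfy $Av_n\le c_n\rho v_n$.

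Fix a probability measure $\varsigma$ equivalent to $dz$, and rescale each $v_n$ to have $\varsigma$-median one. Since $a>0$, we have for a.e. $z$

$$
c_1\rho(z)v_n(z)\ge\inf_{\varsigma(E)\ge1/2}\int_Ea(z,z')\,dz'>0 .
$$

Hence $v=\liminf v_n$ is positive a.e. Moreover, $v\le1$ on $\limsup\{v_n\le1\}$, a set of $\varsigma$-measure at least $1/2$. Fatou's lemma gives $Av\le c_R\rho v$. Evaluating this at a point where the right side is finite shows that $Lv<\infty$ $\nu$-a.e., and hence that $v<\infty$ a.e. This proves part 1.

If $R$ is admissible, then $R^v$ must have risk $\rho$. By convexity of $r\mapsto1/r$, the kernel $(R+R^v)/2$ has risk at most $\rho$, hence equal to $\rho$. Strict convexity then forces $R=R^v$ $\nu$-a.e.

Now let $R=R^v$. By part 1, any kernel dominating $R$ may be replaced by a Doob transform $R^{vs}$, whose risk is

$$
A(vs)/(vs)=\rho\,\Pi_vs/s .
$$

So $R$ is inadmissible exactly when some $0<s<\infty$ satisfies $\Pi_vs\le s$ a.e., with strict inequality on a non-null set.

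Given such an $s$, choose a non-null set $E$ on which $s-\Pi_vs\ge\varepsilon>0$. Then $\varepsilon\sum_j\Pi_v^j\mathbb 1_E\le s$, so $\Pi_v$ is not recurrent. Conversely, suppose that $E$ is non-null and that $s=\sum_j\Pi_v^j\mathbb 1_E$ is finite on a non-null set. We have $s=\mathbb 1_E+\Pi_vs$, and $\Pi_v$ has a positive density. Hence $0<s<\infty$ a.e., and $s$ has the required property. ∎

*Proof of Proposition 4.3.* For any design, let $\pi$ be the density of the second marginal of $\pi^*_\Psi$. The Cauchy-Schwarz inequality in $x$ gives $\mu^2\le\pi\rho$. Thus $\int\mu^2/\rho\le1$, with equality exactly when $l/(\Psi r)$ is a.e. a function of $z$.

By (3.1), the risk of $(Lv,R^v)$ is $\langle\mu,v\rangle\,\mu/v=c_{\Psi,R}\,\rho$. If another design has $\rho'\le c'\rho$, then

$$
1\ge\int\mu^2/\rho'\ge c_{\Psi,R}/c' .
$$

When $c'=c_{\Psi,R}=1$, this forces $\rho'=\rho$. ∎

### A.5. Two lemmas on Gaussian mixtures

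**Lemma A.1.** *Let $P_n\to P$ weakly on $\mathbb R^d$, where $P$ has full support, and let $D$ be continuous and positive. Let $H_n=\varphi*\eta_n$ satisfy $P_n(DH_n)\le1$. Then there is $H\in\mathcal G$ with $P(DH)\le1$ such that, along a subsequence, $P_n(\sqrt{DH_n})\to P(\sqrt{DH})$.*

*Proof.* The function $\Lambda_n(x)=e^{|x|^2/2}H_n(x)$ is the Laplace transform of the measure $\varphi\eta_n$, and is therefore convex. Fix $M$ and consider the open unit balls centred at the vertices of $[-M-1,M+1]^d$. For large $n$, their $P_n$-masses are bounded below. Each ball thus contains a point where $\Lambda_n$ is at most a constant $C_M$. The convex hull of these points contains $[-M,M]^d$, so $\Lambda_n\le C_M$ on this cube.

The measures $\varphi\eta_n$ therefore have eventually bounded exponential moments of every order. Along a subsequence they converge weakly, and their Laplace transforms converge pointwise. By convexity, the convergence is locally uniform. So $H_n\to H\in\mathcal G$ locally uniformly, and truncation gives $P(DH)\le1$. The last assertion follows from tightness and the bound

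$$
P_n\big(\sqrt{DH_n}\,\mathbb 1_{\{|x|>M\}}\big)\le P_n(|x|>M)^{1/2}.
$$

∎

**Lemma A.2.** *Assume (A2, A4). Let $P$ be the law of $m$ under $\nu(dx)\Psi(x)/\nu(\Psi)$, and let $D=G/\bar\Psi^2$. Then*

$$
c_\Psi=\max\{P(\sqrt{DH})^2:\ H\in\mathcal G,\ P(DH)\le1\}.
$$

*Moreover, keep $l$, $R$ and $\Psi$ fixed, and let $c^{(n)}$ be the constants (4.1) of finitely supported distributions whose corresponding laws $P_n$ converge weakly to $P$. Then $\limsup c^{(n)}\le c_\Psi$.*

*Proof.* The functions $Ku/\Psi^2$ are exactly the functions $(DH)\circ m$, where $H=\varphi*\tilde u$ and $\tilde u$ is a nonnegative function. Lemma A.1, applied to a maximising sequence, yields $H\in\mathcal G$ with $P(DH)\le1$ and $P(\sqrt{DH})^2=c_\Psi$.

For the reverse inequality, let $s=\Psi^\sharp/\Psi$, which by Appendix A.2 is a function of $m$. Theorem 4.1 gives

$$
P(s)\,P\big[D\,\varphi(z-\cdot)/s\big]\le c_\Psi\,P\big[D\,\varphi(z-\cdot)\big]\quad\text{for a.e. }z.
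$$

Multiplied by $e^{|z|^2/2}$, both sides are convex in $z$ and finite a.e., hence finite and continuous. The inequality therefore holds for every $z$. Integrating it against $\eta$ and applying the Cauchy-Schwarz inequality gives $P(\sqrt{DH})^2\le c_\Psi P(DH)$ for $H=\varphi*\eta$.

The last claim follows from this formula and Lemma A.1, applied to near-maximisers for $P_n$. ∎

### A.6. Proof of Theorem 5.1

The supremum (4.1) for a block may be restricted to a fixed countable family of simple functions. A maximising sequence, and hence its limit, can therefore be chosen as a measurable function of the sample.

Let $\mathcal F_k$ be the history up to time $k$, and set

$$
S_k(u)\triangleq\Big(\sum_i\omega_i\psi_i\Big)\sum_i\frac{\omega_i\,K_ku(\xi_i)}{\psi_i}.
$$

The $N$ terms in (3.2) are conditionally independent and identically distributed. Hence $\mathbb E[\hat\gamma^N_{k+1}(f)\mid\mathcal F_k]=\hat\gamma_k^N(L_kf)$, which gives unbiasedness, and

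$$
\mathbb E\big[\hat\gamma^N_{k+1}(f)\,\hat\gamma^N_{k+1}(f')\mid\mathcal F_k\big]
=\Big(1-\frac1N\Big)\hat\gamma^N_k(L_kf)\,\hat\gamma^N_k(L_kf')+\frac1NS_k(ff').
\tag{A.2}
$$

Summing (5.1) over the blocks, we find for $u\ge0$ that

$$
S_k(u)\le\Big(\sum_i\omega_i\psi_i\Big)\hat\gamma_k^N(K_ku/\Psi_k)\le\hat\gamma_k^N(\Psi_k)\,\hat\gamma_k^N(K_ku/\Psi_k).
\tag{A.3}
$$

The original filter satisfies (A.2), and (A.3) with equalities.

*Part 1.* Call a pair of bounded functions *good* if they are both nonnegative or are equal. We claim that, for every good pair,

$$
\mathbb E[\hat\gamma_k^N(f)\,\hat\gamma_k^N(f')]\le\mathbb E[\gamma_k^N(f)\,\gamma_k^N(f')].
$$

Equality holds at $k=0$. If $(f,f')$ is good, then $ff'\ge0$. The pairs $(L_kf,L_kf')$ and $(\Psi_k,K_k(ff')/\Psi_k)$ are then good, by (A3) and the bound $(L_k1)^2\le K_k1$. Thus (A.2) and (A.3) carry the claim from $k$ to $k+1$. The same recursion bounds these moments uniformly in $N$. Taking $f'=f$ proves part 1.

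*Part 2.* Put $f_k=L_k\cdots L_{n-1}f$. The martingale $k\mapsto\hat\gamma_k^N(f_k)$ gives

$$
N\operatorname{Var}\hat\gamma_n^N(f)=\operatorname{Var}_{\nu_0}(f_0)+\sum_{k=0}^{n-1}\mathbb E\big[S_k(f_{k+1}^2)-\hat\gamma_k^N(f_k)^2\big],
\tag{A.4}
$$

and the same identity holds for the original filter. The right side is bounded in $N$, so both filters converge in $L^2$ on bounded functions. Passing to the limit in (A.4) for the original filter yields (3.3).

For a block $b$ at time $k$, let $\hat\gamma_{k,b}=(N/B)\sum_{i\in b}\omega_i\delta_{\xi_i}$. For $k\ge1$ and bounded $u$, the variable $\hat\gamma_{k,b}(u)$ has conditional mean $\hat\gamma^N_{k-1}(L_{k-1}u)$ and conditional variance at most $S_{k-1}(u^2)/B$. Hence it converges to $\gamma_k(u)$ in $L^2$. For $k=0$ this is the law of large numbers.

The law of $m$ under the block measure, reweighted by $\Psi_k$ and normalised, therefore converges weakly in probability to the law $P$ of Lemma A.2. That lemma, applied along a.s. convergent subsequences, gives $(c_b-c_k)^+\to0$ in probability. Consequently $(c_b-c_k)^+\hat\gamma_{k,b}(\Psi_k)\to0$ in $L^2$. Now

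$$
\sum_i\omega_i\psi_i\le c_k\,\hat\gamma_k^N(\Psi_k)+\frac BN\sum_b(c_b-c_k)^+\,\hat\gamma_{k,b}(\Psi_k).
$$

The blocks are identically distributed, so the last term tends to zero in $L^2$. By (A.3),

$$
\limsup_N\mathbb E\,S_k(u)\le c_k\,\gamma_k(\Psi_k)\,\gamma_k(K_ku/\Psi_k)=c_k\,\gamma_{k+1}(1)^2\langle\rho_k,u\rangle
$$

for bounded $u\ge0$. Inserting this into (A.4) completes the proof. ∎

### A.7. Proofs of the results of Section 6

*Proof of Theorem 6.1.* By Lemma A.2 and the equality case of Jensen's inequality, $c_\Psi=1$ exactly when $DH=1$ $P$-a.s. for some $H\in\mathcal G$. By continuity and full support, this means that $\bar\Psi^2/G\in\mathcal G$. Theorem 4.1 gives the first assertion.

The designs in parts 1 and 2 have bounded $K1/\Psi$, so they satisfy (A2). Every $H\in\mathcal G$, and in particular $F$, extends to an entire function with

$$
|H(x+iy)|\le e^{|y|^2/2}H(x).
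\tag{A.5}
$$

For part 1, suppose that $F^2\in\mathcal G$. Then (A.5) gives $|F(x+iy)|\le e^{|y|^2/4}F(x)$. Let $W,W'$ be independent standard normal vectors. The function $\tilde g(z)=\mathbb EF(z+iW)$ is entire, and

$$
|\tilde g(x+iy)|\le F(x)\,\mathbb Ee^{|y+W|^2/4}=2^{d/2}e^{|y|^2/2}F(x).
$$

The law of $W'+iW$ is invariant under multiplication by $e^{it}$. The mean value property therefore gives

$$
\varphi*\tilde g(x)=\mathbb EF(x+W'+iW)=F(x).
$$

Convolution with $\varphi$ is injective on bounded functions, so $g=\tilde g$ a.e.

If $g\in\mathcal G$, then $F$ is a mixture of Gaussian densities with covariance $2I$. The product of two such densities is a multiple of a translate of $\varphi$, so $F^2\in\mathcal G$.

For part 2, suppose that $1/F\in\mathcal G$. Then $F$ has no complex zeros, so $F=e^p$ with $p$ entire. By (A.5),

$$
\operatorname{Re}p(x+iy)\le\log\|g\|_\infty+|y|^2/2 .
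$$

The Borel-Carathéodory inequality, applied on complex lines, shows that $p$ is a polynomial of degree at most two. The Laplace transform $e^{|x|^2/2}F(x)$ of $\varphi g$ is then that of a multiple of a Gaussian density. Hence $\log g$ is a.e. a polynomial of degree at most two.

Conversely, if $\log g$ is such a polynomial, then $\log F$ is a concave one, because $g$ is bounded. In that case $e^{|x|^2/2}/F(x)$ is the Laplace transform of a Gaussian measure, so $1/F\in\mathcal G$. ∎

*Proof of Proposition 6.1.* Under $P$, the $\zeta_j$ are independent standard normal variables. As a function of $m$, the product $D(m)\varphi(z-m)$ is proportional to $\exp\sum_j(\delta_j\zeta_j^2+\theta_j\zeta_j)$, where $\theta$ is an affine bijective function of $z$. For $\delta<1/2$,

$$
\mathbb Ee^{\delta\zeta^2+\theta\zeta}=(1-2\delta)^{-1/2}\exp\frac{\theta^2}{2(1-2\delta)},
$$

and for $\delta\ge1/2$ this expectation is infinite. This gives the first claim.

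Let $s=\exp(\sum_j\delta_j^+\zeta_j^2/2)$. The same formula gives

$$
\frac{\rho_{s\Psi,R}}{\rho}=\prod_{j:\,\delta_j>0}\frac{\sqrt{1-2\delta_j}}{1-\delta_j}\exp\Big\{-\frac{\delta_j\theta_j^2}{2(1-\delta_j)(1-2\delta_j)}\Big\}.
$$

So $c_\Psi$ is at most the stated product.

On the other hand, $\exp\sum_j(\delta_j^+-\delta_j)\zeta_j^2$ is the Laplace transform of a possibly degenerate Gaussian law. Hence $s^2=DH$ for some $H\in\mathcal G$. Lemma A.2 gives $c_\Psi\ge P(s)^2/P(s^2)$, which equals the same product. The uniqueness in Theorem 4.1 identifies $\Psi^\sharp$. ∎

*Proof of Proposition 6.2.* The proof of Theorem 4.2 uses $(\nu,\Psi)$ only through $\lambda$, and is valid for any nonzero $\sigma$-finite $\lambda$. If $\lambda$ is a multiple of Lebesgue measure, then $\Pi_{1/g}$ is the random walk with $\mathcal N(0,2I)$ increments. This walk is recurrent exactly when $d\le2$.

For the general case, let $\lambda_1\le\lambda_2$, and suppose that $R$ has a.e. finite risk for $\lambda_2$ and is dominated by $R'$ for $\lambda_1$. Put $\alpha=d\lambda_1/d\lambda_2$ and $r''=\alpha r'+(1-\alpha)r$. By convexity,

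$$
\int\frac{l^2}{r''}\,d\lambda_2\le\int\frac{l^2}{r'}\,d\lambda_1+\int\frac{l^2}{r}\,d(\lambda_2-\lambda_1),
$$

so $R''$ dominates $R$ for $\lambda_2$. Comparing $\lambda$ from above and from below with multiples of Lebesgue measure completes the proof. ∎
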